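# How Diverse Can an Online Mixture Be? Minimax Regret for Rényi Kernel Entropies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from several generative models can give a more diverse set than sampling from any one of them, and bandit algorithms can learn the proportions online. Their guarantees, however, control the additive error in the reciprocal of the Rényi kernel entropy (RKE) mode count, which says little when there are many modes. We show that Mixture-UCB can end with at most $T^{2/3}$ modes among $T$ samples when one available model gives $T$. We then determine the regret in the entropy itself, for arbitrary normalized kernels and arbitrary models. For $m$ models whose best mixture has at most $M$ modes, the minimax regret is, up to absolute constants,

$$\log\Big(1+\sqrt{m\sqrt{\min\{M,T\}}\,/\,T}\Big),$$

and a parameter-free algorithm attains it. In particular, $\Theta(m^2/\varepsilon^4)$ samples are necessary and sufficient for regret $\varepsilon$ uniformly in the number of modes. We also find the exact regret exponent in $T$ for every Rényi order $q>1$. It is $1/4$ for $q=2$, $1/6$ for $q=3$, $1/(3q)$ for integers $q\ge4$, and $0$ for every non-integer $q$.

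## 1 Introduction

A user with several pre-trained generative models can often obtain more varied outputs by mixing them than by choosing the best one. Rezaei, Farnia and Li (2025) cast the search for the mixture as a multi-armed bandit problem. One of $m$ unknown models is queried in each of $T$ rounds, and the $T$ outputs are scored together. Diversity is measured by the RKE mode count $1/L_T$, where $L_T$ is the average squared kernel similarity between the outputs. They prove that their Mixture-UCB-CAB algorithm satisfies

$$\mathbb E L_T\le L^*+O\big(\sqrt{m\log T/T}\big),\tag{1}$$

where $L^*$ is the loss of the best mixture.

The score that is reported, however, is $1/L_T$. If the best mixture has $M=1/L^*$ modes, then (1) certifies a fixed fraction of them only when $T\gtrsim mM^2$. The guarantee thus weakens as the models become more diverse, and it is void for models that rarely repeat themselves within the budget. This raises the following question: how large a fraction of the attainable diversity can a learner secure without knowing the models?

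### 1.1 Guarantees on the Mode Count: The Mixture-INF Algorithm

We give an algorithm, Mixture-INF, for which an error of the size in (1) holds for the *fourth root* of the loss:

$$\big(\mathbb E L_T-1/T\big)^{1/4}\le (L^*)^{1/4}+48\sqrt{m/T}.\tag{2}$$

The term $1/T$ comes from each sample's similarity to itself, which every strategy pays. Together with a matching lower bound, (2) shows that the budget needed to come within $\varepsilon$ nats of the mixture oracle is of order

$$\min\big\{m\sqrt M/\varepsilon^2,\ m^2/\varepsilon^4\big\}.$$

RKE is the order-2 member of a family of diversity scores, and we ask the same question for the other orders. For fixed $m$, the minimax regret is $T^{-\gamma(q)+o(1)}$, with $\gamma$ as follows.

| Order $q>1$ | $2$ | $3$ | $4,5,6,\dots$ | non-integer |
|---|---|---|---|---|
| General kernels | $1/4$ | $1/6$ | $1/(3q)$ | $0$ |
| Discrete kernel | $1/4$ | $1/6$ | $1/(2q)$ | $0$ |

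*Table 1: The regret exponent $\gamma(q)$.*

Among these orders, RKE is therefore the uniquely easiest to optimize online. The two rows separate at order 4 because the expected loss of a finite sample stops being convex in the mixture weights, although the population loss remains convex. Our contributions are:

- Showing that both Mixture-UCB algorithms can be polynomially less diverse than a single model (Section 5.1).
- Developing Mixture-INF and proving that it is minimax optimal jointly in $m$, $M$ and $T$ (Section 5.2).
- Determining the regret exponent at every order $q>1$ (Sections 4 and 5.3).

## 2 Related Work

**Assessment of Diversity.** RKE was introduced by Jalali et al. (2023), the Vendi score by Friedman and Dieng (2023), and its versions of general order by Pasarkar and Dieng (2024). Ospanov and Farnia (2024) study their convergence with the sample size. For discrete distributions, Acharya et al. (2015) showed that Rényi entropy is much easier to *estimate* at integer orders. The last column of Table 1 is a counterpart for sequential decisions, and its proof uses moment matching as they and Wu and Yang (2016) do. Our estimators of spectral moments are cycle statistics, as in Kong and Valiant (2017). Raghunathan et al. (2017) allocate a budget across populations by extrapolating the number of unseen species.

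**Multi-Armed Bandit Algorithms.** Agrawal and Devanur (2014) and Berthet and Perchet (2017) prove additive bounds for convex objectives of averaged outcomes or proportions. Kesselheim and Singla (2020) minimize the $\ell_p$ norm of a sum of cost vectors, with bounds that depend on the dimension. For generative models, Dibaei Nia and Farnia (2026) analyze a greedy rule for RKE, Vendi and FID. Their bounds are additive and assume conditions that keep the optimum inside the simplex. We know of no earlier bound on the entropy regret that is uniform in the number of modes.

Mixture-INF combines the implicitly normalized forecaster of Audibert and Bubeck (2009) with the freezing of unlikely arms due to Allenberg et al. (2006). Our Lemma 1 plays the role of the mutual-information decoupling step of Rezaei et al. (2025).

## 3 Preliminaries

### 3.1 Rényi Kernel Entropy of Order $q$

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in the unit sphere of a real separable Hilbert space. The *discrete kernel* is $k(x,x')=\mathbf 1\{x=x'\}$ on a countable set.

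We identify a sample $x$ with the rank-one projection onto $\phi(x)$, so that $\operatorname{tr}(xx')=k^2(x,x')$. Write $A[x]=\operatorname{tr}(Ax)$, and let $\|\cdot\|_q$ be the Schatten norm. The operator $S_T=x_1+\dots+x_T$ has the same nonzero eigenvalues as the kernel matrix of the samples. For $q>1$, the entropy of the samples is

$$H_q=\frac{q}{q-1}\log\frac{T}{\|S_T\|_q}\in[0,\log T],$$

and their mode count is $e^{H_q}$. For $q=2$ the mode count is $1/L_T$, where $L_T=\|S_T\|_2^2/T^2$.

### 3.2 Mixture Bandit and Entropy Regret

Model $i\in[m]$ has an unknown distribution $P_i$, with mean operator $\rho_i=\mathbb E_{P_i}x$. In round $t$, the learner chooses $I_t$ from the past and receives $x_t\sim P_{I_t}$. Its regret is

$$\mathrm{Reg}_q=\max_{\alpha}\ \mathbb E H_q\Big(T\text{ i.i.d. samples from }\sum_i\alpha_iP_i\Big)-\mathbb EH_q(x_1,\dots,x_T),$$

where $\alpha$ ranges over probability vectors. The first term is the value of the *mixture oracle*. Restricting $\alpha$ to vertices gives the *one-arm oracle*. Regret $\varepsilon$ means that the learner obtains a fraction $e^{-\varepsilon}$ of the oracle's mode count, in geometric mean. The minimax regret takes the worst case over kernels and models. We put $L^*=\min_\alpha\|\sum_i\alpha_i\rho_i\|_2^2$.

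Equivalently, each model has a tape of i.i.d. samples that is read in order. For an integer vector $N$, let $S(N)$ be the sum of the first $N_i$ samples of each tape $i$. Every strategy ends with $S_T=S(N)$ for a random integer point $N$ of

$$\mathcal N=\{N\in\mathbb R_+^m:|N|=T\},\qquad |N|=\textstyle\sum_iN_i.$$

## 4 Optimal Mixtures at a Finite Budget

Let $q\ge2$ be an integer. Define $f_r(x_1,\dots,x_r)=\sum\operatorname{tr}(x_{j_1}\cdots x_{j_q})$, summed over the sequences in $[r]^q$ that use every index. Thus $f_r=0$ unless $1\le r\le q$. Grouping terms by the samples they contain gives

$$\operatorname{tr}\Big(\sum_{a\in A}x_a\Big)^q=\sum_{B\subseteq A}f_{|B|}(x_B).\tag{3}$$

For a finite measure $\mu$, let $S_\mu$ be the sum of the points of a Poisson process with intensity $\mu$. Then

$$\mathcal G(\mu):=\mathbb E\operatorname{tr}S_\mu^q=\sum_r\frac1{r!}\int f_r\,d\mu^{\otimes r}.$$

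In multi-index notation, the loss of an allocation $N$ is

$$G(N):=\mathcal G\Big(\sum_iN_iP_i\Big)=\sum_{1\le|\mathbf r|\le q}\theta_{\mathbf r}\frac{N^{\mathbf r}}{\mathbf r!},\tag{4}$$

where $\theta_{\mathbf r}$ is the mean of $f_{|\mathbf r|}$ at independent samples, $r_i$ of them from model $i$. Lemma 5 will show that $g=G^{1/q}$ approximates $\|S(N)\|_q$ uniformly in $N$.

**Proposition 1.** *(a) If $q\in\{2,3\}$, or if the kernel is discrete, then $G$ is convex on $\mathbb R_+^m$.*

*(b) For every integer $q\ge4$, there are finitely supported measures $\mu_0,\mu_1$ on a Euclidean unit sphere, with the linear kernel, such that $a\mapsto\mathcal G((1-a)\mu_0+a\mu_1)$ has a negative second derivative throughout $[0,1]$.*

The proof is given in Appendix A.1. In case (b), hedging between two good models can be worse than using either, so the learner has to commit early.

## 5 Online Selection of Diverse Mixtures

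### 5.1 Additive Confidence Bounds Lose Diversity

Mixture-UCB subtracts the bonus $\epsilon_i=\Delta_L\sqrt{\beta\log t/(2n_i)}+\Delta_\kappa/n_i$ from a model that has been queried $n_i$ times. This bonus does not shrink with the loss.

**Proposition 2.** *Fix any positive $\beta,\Delta_L,\Delta_\kappa$. For each $T$ there are two models such that, with probability $1-o(1)$ as $T\to\infty$, one of them alone gives RKE mode count $T$, while Mixture-UCB-CAB and Mixture-UCB-OGD give at most $T^{2/3}$.*

The proof is given in Appendix A.2.

### 5.2 Mixture Implicitly Normalized Forecaster

Let $c_t=\sum_{s<t}k^2(x_s,x_t)$ be the similarity of the new sample to the earlier ones. Put $Q_t=2\sum_{s\le t}c_s$, so that $\|S_t\|_2^2=t+Q_t$. Algorithm 1 treats $c_t$ as a bandit loss and measures it on a scale set by $Q_{t-1}$.

**Algorithm 1: Mixture-INF.** In round $t=1,2,\dots$:

1. Let $\Gamma_t$ be the least element of $\{2m,4m,8m,\dots\}$ that is at least $1+\sqrt{Q_{t-1}}$. If $t=1$ or $\Gamma_t\ne\Gamma_{t-1}$, set $w=0\in\mathbb R^m$.
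2. Find the $\nu<\min_iw_i$ for which the numbers $p_i=(w_i-\nu)^{-2}$ sum to one.
3. Draw $I_t$ from the probability vector $\alpha_{t,i}\propto p_i\mathbf 1\{p_i\ge1/\Gamma_t\}$, and query that model.
4. Increase $w_{I_t}$ by $c_t/(\alpha_{t,I_t}\Gamma_t^{3/2})$.

A round takes $t-1$ kernel evaluations and one scalar root search. The algorithm needs neither $T$ nor $M$.

**Theorem 1.** *For all kernels, models and $T\ge1$, Mixture-INF satisfies (2). Conversely, every strategy, including an adaptive one that knows the models, satisfies*

$$(\mathbb EL_T-1/T)^{1/2}\ge\sqrt{L^*}-\sqrt m/T.$$

**Theorem 2.** *Let $T$ exceed an absolute constant, $2\le m\le T$ and $2\le M\le\infty$. The minimax value of $\mathrm{Reg}_2$ over instances with $1/L^*\le M$ is within absolute constant factors of*

$$\log\Big(1+\sqrt{m\sqrt{\min\{M,T\}}\,/\,T}\Big).$$

*Mixture-INF attains the upper bound. The lower bound holds for the discrete kernel and against the one-arm oracle.*

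The proofs are given in Appendices A.3 and A.4. Taking $M=\infty$ shows that a learner can guarantee a $1-o(1)$ fraction of the oracle's mode count exactly when $m=o(\sqrt T)$. The obstruction is a rare mode shared by all the models. Just $\sqrt T$ copies of it halve the mode count, and these copies are the only evidence about which model produces it least often.

### 5.3 Mixture Selection at Other Orders

For $q>2$ the terms of (4) scale differently with $T$, so the best mixture depends on the budget and the learner must extrapolate.

Let $q$ be an integer, and let $n$ be the current count vector. Let $U_{\mathbf r}(n)$ be the average of $f_{|\mathbf r|}$ over all ways to select $r_i$ of the first $n_i$ samples of each tape $i$. Define $\hat G_n$ by replacing $\theta_{\mathbf r}$ with $U_{\mathbf r}(n)$ in (4), and put

$$\hat g_n=\max\{\hat G_n,0\}^{1/q},\qquad R_n(N)=\max_iN_i/n_i.$$

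Call the setting of Proposition 1(a) the *convex case*. Set $b=T^{1/(2q)}$ in the convex case and $b=T^{1/(3q)}$ otherwise.

**Algorithm 2: Mixture-Extrapolate.** Query each model $q$ times and set $\tau_{\rm left}=1$. Repeat the following phase while $\tau_{\rm left}>0$, halting as soon as $T$ samples have been drawn.

1. Choose $N\in\mathcal N$ minimizing $\hat g_n(N)-bR_n(N)$.
2. Set $\tau=\min\{\tau_{\rm left},1/R_n(N)\}$. Outside the convex case, if $R_n(N)\le b$, commit by setting $\tau=\tau_{\rm left}$.
3. Query each model $i$ another $\lceil\tau N_i\rceil$ times, update $n$, and subtract $\tau$ from $\tau_{\rm left}$.

**Theorem 3.** *Fix $m\ge2$ and $q>1$. The minimax value of $\mathrm{Reg}_q$ is $T^{-\gamma(q)+o(1)}$, with $\gamma$ given by Table 1. For integer $q$, it is at least a constant times $T^{-\gamma(q)}$, and Algorithm 2 attains this up to a power of $\log T$.*

*The upper bounds hold even against an oracle that sees all tapes before choosing its counts. The lower bounds hold against the one-arm oracle.*

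The proof is given in Appendices A.5–A.7.

## 6 Conclusion and Limitations

We determined how much diversity an online learner must give up by not knowing its generative models. For RKE the answer is sharp up to constants in all parameters. For the other orders above one, the exponent in $T$ is exact.

For $q\ne2$ we have not determined the dependence on $m$. At non-integer orders we rule out every polynomial rate but do not identify the subpolynomial behavior. The lower bound for $q\ge4$ uses a high-dimensional linear kernel, and particular kernels may be easier. We do not treat orders $q\le1$ or added fidelity terms. The constants are not optimized, and we report no experiments.

## A Appendix

A *fresh* sample is a uniform symbol from an auxiliary alphabet of size $T^4$, under the discrete kernel. A repetition among $T$ fresh samples has probability at most $T^{-2}$. It changes expected entropies by at most $T^{-2}\log T$, which is negligible below, so we treat fresh samples as distinct.

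### A.1 Proof of Proposition 1

(a) Let $\Sigma=\sum_iN_i\rho_i$. Then $G=|N|+\operatorname{tr}\Sigma^2$ for $q=2$, and $G=|N|+3\operatorname{tr}\Sigma^2+\operatorname{tr}\Sigma^3$ for $q=3$. For the discrete kernel, $G=\sum_v\mathbb E\,\mathrm{Poi}(\Sigma_{vv})^q$, and a Poisson moment is a polynomial in the mean with nonnegative coefficients. All these functions are convex.

(b) Let $D_{x_1,\dots,x_j}(S)$ be the sum of the traces of all products of $q$ factors from $\{S,x_1,\dots,x_j\}$ that contain every $x_i$. Grouping as in (3),

$$\mathbb ED_{x_1,\dots,x_j}(S_\mu)=\sum_{s\ge0}\frac1{s!}\int f_{j+s}(x_1,\dots,x_j,\cdot)\,d\mu^{\otimes s}.\tag{5}$$

So the second derivative of $\mathcal G$ at $\mu$ along a signed measure $\nu$ is $\iint\mathbb ED_{x,x'}(S_\mu)\,d\nu\,d\nu$.

Work with formal power series in $z$, write $[z^q]$ for the coefficient of $z^q$, and let $V=(I-zS)^{-1}$. The quantity $D_{x,x'}(S)$ is the mixed second difference of $\operatorname{tr}S^q=-q[z^q]\log\det(I-zS)$. The matrix determinant lemma gives

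$$D_{x,x'}(S)=-q[z^q]\log\Big(1-\frac{z^2\langle\phi(x),V\phi(x')\rangle^2}{(1-zV[x])(1-zV[x'])}\Big).$$

In $\mathbb R^{2d}$, let $\mu$ put unit mass on each of the first $d$ coordinate vectors. Then $S_\mu=\operatorname{diag}(\xi_1,\dots,\xi_d,0,\dots,0)$ with i.i.d. $\xi_l\sim\mathrm{Poi}(1)$. For $u\in[0,1]$, let $\pi_u$ be the law of $d^{-1/2}(\sqrt u\,\omega,\sqrt{1-u}\,\omega')$, where $\omega,\omega'$ are independent uniform sign vectors.

Take independent $x\sim\pi_u$ and $x'\sim\pi_{u'}$. Then

$$1-zV[x]=1-z-uw_d,\qquad w_d=\sum_{e\ge1}z^{e+1}\frac1d\sum_l\xi_l^e.$$

Averaging $\langle\phi(x),V\phi(x')\rangle^2$ over the signs gives

$$\frac{uu'A_d+(1-u)(1-u')}{d},\qquad A_d=\frac1d\sum_l(1-z\xi_l)^{-2}.$$

By Khintchine's inequality, the higher terms of the logarithm contribute $O(d^{-2})$ in expectation. The coefficients of $w_d$ and $A_d$ converge in every $L^p$ to those of deterministic series $w$ and $A$. Here $w=z^2+\cdots$ has nonnegative coefficients. Hence

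$$\frac dq\iint\mathbb ED_{x,x'}(S_\mu)\,d\pi_u\,d\pi_{u'}\ \longrightarrow\ h(u,u'):=[z^{q-2}]\frac{uu'A+(1-u)(1-u')}{(1-z-uw)(1-z-u'w)}.$$

The function $h$ is a symmetric polynomial. Let $j=\lfloor(q-2)/2\rfloor\ge1$. Powers of $w$ above $j$ do not contribute, so the coefficient of $u^{j+1}$ in $h$ is

$$[z^{q-2}]\,\frac{w^j}{(1-z)^{j+2}}\big(u'(A+1)-1\big).$$

This is affine in $u'$ with a negative constant term. As $j+1\ge2$, the coefficient matrix of $h$ has a nonzero row whose diagonal entry is zero. It is therefore not positive semidefinite. By Vandermonde interpolation, there are $u_l\in[0,1]$ and reals $a_l$ with $\sum a_la_{l'}h(u_l,u_{l'})<0$.

For large $d$, the second derivative at $\mu$ along $\nu=\sum a_l\pi_{u_l}$ is thus negative. By continuity, the two measures $\mu+\varepsilon|\nu|\pm\varepsilon\nu$ have the required property for small $\varepsilon>0$. ∎

### A.2 Proof of Proposition 2

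Model 1 always returns one fixed symbol, and model 2 returns fresh samples. Model 2 alone gives mode count $T$. The optimistic empirical loss at weights $(a,1-a)$ is

$$a^2+(1-a)^2/n_2-\epsilon_1a-\epsilon_2(1-a).$$

Its derivative in $a$ is at most $2a-(\epsilon_1-\epsilon_2)$.

Suppose $t\ge T/2$ and $n_1\le T^{2/3}$. For large $T$ we have $\epsilon_1-\epsilon_2>8T^{-1/3}$, so the derivative is negative for $a\le4T^{-1/3}$. Mixture-UCB-OGD evaluates it at $a=n_1/t\le2T^{-1/3}$, and so queries model 1. Mixture-UCB-CAB queries model 1 with probability at least $4T^{-1/3}$.

By a Chernoff bound, both finish with $n_1\ge T^{2/3}$ with probability $1-o(1)$. The mode count is then at most $T^2/n_1^2\le T^{2/3}$. ∎

### A.3 Proof of Theorem 1

We first show that adaptivity cancels little of the sampling noise.

**Lemma 1.** *Every strategy satisfies $\|\mathbb ES_t\|_2\le\sqrt{\mathbb EQ_t}+\sqrt m$.*

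*Proof.* In the Hilbert space of Hilbert–Schmidt operators, let $\Pi$ be the projection onto the span of $\rho_1,\dots,\rho_m$. This span contains $\mathbb ES_t$, and the vectors $x_s-\Pi x_s$ are martingale differences. With $a=\|\mathbb ES_t\|_2$,

$$t+\mathbb EQ_t=\mathbb E\|\Pi S_t\|_2^2+\sum_{s\le t}\mathbb E\|x_s-\Pi x_s\|_2^2\ge a^2+t-\sum_{s\le t}\mathbb E\|\Pi x_s\|_2^2.$$

Let $\mu$ be the sum of the laws of $x_1,\dots,x_t$, and let $\mathcal T=\int x\langle x,\cdot\rangle\,d\mu$. The last sum equals $\operatorname{tr}(\Pi\mathcal T)\le\sqrt m\|\mathcal T\|_2$. Moreover,

$$\|\mathcal T\|_2^2=\iint k^4\,d\mu\,d\mu\le\iint k^2\,d\mu\,d\mu=a^2.$$

Thus $\mathbb EQ_t\ge a^2-\sqrt m\,a$, which implies the claim. ∎

**Lemma 2.** *Let $\hat c_{s,i}=c_s/\alpha_{s,i}$ if $I_s=i$, and $\hat c_{s,i}=0$ otherwise. On every run of Mixture-INF, for all $i$ and $t$,*

$$\sum_{s\le t}(c_s-\hat c_{s,i})\le8\sqrt m\,\Gamma_t^{3/2}.$$

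*Proof.* The kernel matrix of the first $s-1$ samples differs from the identity by a matrix of Frobenius norm $\sqrt{Q_{s-1}}$. Hence

$$c_s=S_{s-1}[x_s]\le1+\sqrt{Q_{s-1}}\le\Gamma_s.$$

Consider an initial segment of a period with constant scale $\Gamma$, and put $\Sigma=\Gamma^{-3/2}\sum c_s$ over this segment. Since $2\sum c_s\le(\Gamma-1)^2+2\Gamma\le2\Gamma^2$, we have $\Sigma\le\sqrt\Gamma$. Define

$$u_i=w_i-\nu,\qquad\Psi=\nu-\sum_iu_i^{-1},\qquad\Xi=\sum_i\log u_i.$$

Initially $u_i=\sqrt m$ and $\Psi=-2\sqrt m$. At all times $\sum_iu_i^{-1}\le\sqrt m$, by Cauchy–Schwarz.

*One update.* Increase $w_I$ continuously by a total of $d$. Let $u$ and $p=u^{-2}$ be the starting values of $u_I$ and $p_I$. Differentiating the normalization gives $\nu'=u_I^{-3}/\sum_iu_i^{-3}\in[0,1]$. So after an increase of $y$ we have $u\le u_I\le u+y$, and the other $u_i$ decrease. Also,

$$\Psi'=u_I^{-2},\qquad\Xi'\ge u_I^{-1}-\sqrt m\,\nu'.$$

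Integration yields

$$\frac{pd}{1+d/u}\le\Delta\Psi\le pd,\qquad\log(1+d/u)\le\Delta\Xi+\sqrt m\,\Delta\nu.$$

The frozen models, those with $p_i<1/\Gamma$, have total weight at most $m/\Gamma$. Therefore

$$(1-m/\Gamma)\,c_s\Gamma^{-3/2}\le pd\le c_s\Gamma^{-3/2}\le\Gamma^{-1/2}.$$

Using $y/(1+y)\le\log(1+y)$, we obtain

$$pd\le\Delta\Psi+\Gamma^{-1/2}\big(\Delta\Xi+\sqrt m\,\Delta\nu\big).\tag{6}$$

*The whole segment.* The total changes satisfy three bounds.

- Since $\Psi<\nu<w_i$, we have $\Delta\Psi\le w_i+2\sqrt m$.
- Since $\sum_iu_i^{-1}$ starts at its maximum, $\Delta\nu\le\Delta\Psi\le\Sigma\le\sqrt\Gamma$.
- A queried model has $u\le\sqrt\Gamma$ and $d\le\sqrt\Gamma$, so all $u_i$ stay at most $2\sqrt\Gamma$. Hence $\Delta\Xi\le m\log(2\sqrt{\Gamma/m})\le\sqrt{m\Gamma}$.

Summing (6) gives $(1-m/\Gamma)\Sigma\le w_i+4\sqrt m$. Since $m\Sigma/\Gamma\le\sqrt m$, we get $\Sigma\le w_i+5\sqrt m$. Multiply by $\Gamma^{3/2}$, note that $\Gamma^{3/2}w_i=\sum\hat c_{s,i}$, and sum over the geometrically increasing scales. Finally, $5/(1-2^{-3/2})<8$. ∎

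*Proof of Theorem 1.* Let $\rho^*=\sum_i\alpha_i^*\rho_i$ be optimal, and put $r=\|\rho^*\|_2=\sqrt{L^*}$. Because $\mathbb ES_T/T$ is a mixture of the $\rho_i$, we have $\|\mathbb ES_T\|_2\ge rT$. The converse statement now follows from Lemma 1.

For (2), the conditional mean of $\hat c_{s,i}$ given the past is $\operatorname{tr}(S_{s-1}\rho_i)\ge0$ if $i$ is not frozen, and zero otherwise. Averaging Lemma 2 with weights $\alpha^*$ gives

$$\mathbb EQ_t\le2r\sum_{s<t}\|\mathbb ES_s\|_2+16\sqrt m\,\mathbb E\Gamma_t^{3/2}.$$

Let $v_t=m+\sqrt{\mathbb EQ_t}$. Lemma 1 gives $\|\mathbb ES_s\|_2\le v_s$. From $\Gamma_t\le2(m+\sqrt{Q_t})$ we get $\mathbb E\Gamma_t^{3/2}\le(2v_t)^{3/2}$. Also $v_t^2-\mathbb EQ_t\le2mv_t\le2\sqrt m\,v_t^{3/2}$. Together these give

$$v_t^2-48\sqrt m\,v_t^{3/2}\le2r\sum_{s<t}v_s.\tag{7}$$

Put $\omega(t)=\sqrt{rt}+48\sqrt m$. Then

$$2r\int_0^t\omega(s)^2ds\le\omega(t)^4-48\sqrt m\,\omega(t)^3.$$

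Indeed, both sides vanish at zero, and the right side has derivative $2r\omega^2(1+12\sqrt{m/(rt)})$.

The function $y^4-48\sqrt m\,y^3$ is strictly increasing for $y\ge36\sqrt m$. Induction in (7) therefore gives $v_t\le\omega(t)^2$. Hence $(\mathbb EQ_T)^{1/4}\le\sqrt{rT}+48\sqrt m$, and division by $\sqrt T$ proves (2). ∎

### A.4 Proof of Theorem 2

Write $\bar M=\min\{M,T\}$ and $\varepsilon=\sqrt{m\sqrt{\bar M}/T}$.

*Upper bound.* Let $F=T+T(T-1)L^*$, so that $T^2/\bar M\le F\le T^2$. By (2) and Minkowski's inequality in $\ell_4$,

$$(\mathbb E\|S_T\|_2^2)^{1/4}\le(T+T^2L^*)^{1/4}+48\sqrt m\le F^{1/4}+49\sqrt m.$$

By Jensen's inequality, Mixture-INF has $\mathbb E\log\|S_T\|_2^2\le\log F+4\log(1+49\varepsilon)$.

Now take i.i.d. samples from any mixture with mean operator $\rho$. Put $L=\|\rho\|_2^2$, $X=\|S_T\|_2^2\ge1$ and $F'=\mathbb EX\ge F$. We have $\mathbb E\rho[x]^2\le L^{3/2}$ and $\mathbb Ek^4\le L$. The variance formula for U-statistics gives

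$$\operatorname{Var}X\le4T^3L^{3/2}+2T^2L\le6F'^{3/2}.$$

Moreover,

$$\log(F'/X)\le2|X/F'-1|+\mathbf 1\{X<F'/2\}\log F'.$$

Chebyshev's inequality yields $\mathbb E\log X\ge\log F-CF^{-1/4}$, with $C$ absolute. As $F^{-1/4}\le\min\{1,\varepsilon\}$, the regret is $O(\log(1+\varepsilon))$.

*Lower bound.* Apply the next lemma with $q=2$ and $p=\bar M^{-1/2}$.

**Lemma 3.** *Let $q\ge2$, $T\ge T_0(q)$, $2\le m\le T$ and $T^{1/q-1}\le p\le2^{-1/2}$. For every learner, there is a discrete instance with $L^*\ge p^2$ on which its regret against the one-arm oracle is at least $c_q\log(1+\sqrt{m/(Tp)})$, where $c_q>0$.*

*Proof.* Define $p'$ by $\sqrt{p'}=\sqrt p+\sqrt{m/T}/50$, so $p'\le3/4$. Under the null instance, every model returns a shared symbol with probability $p'$ and a fresh sample otherwise. Some model $i$ is queried at most $T/m$ times in expectation. The event $E$ that it is queried at most $n_0=\lfloor3T/(2m)\rfloor$ times has probability at least $1/3$.

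Lower this model's probability of the shared symbol to $p$. The resulting instance has $L^*\ge p^2$. The event $E$ depends on tape $i$ only through its first $n_0$ entries. For one entry, the squared $\ell_2$ distance between the square roots of the two laws is at most $4(\sqrt{p'}-\sqrt p)^2$. By subadditivity of squared Hellinger distance, the total variation distance for $n_0$ entries is at most $\sqrt6/50$. So $E$ still has probability at least $1/4$.

Couple the learner with the oracle that always queries $i$, using one uniform variable per round to decide whether the shared symbol appears. The oracle gets $B\sim\mathrm{Bin}(T,p)$ copies of it, and the learner gets $B+X$ copies with $X\ge0$. Put

$$\Delta=T(p'-p)\ge\sqrt{mTp}/25.$$

The variable $X$ equals $p'-p$ times the number of queries to other models, plus a martingale of variance at most $\Delta$. On $E$, the first term is at least $\Delta/4$. Since $Tp\ge T^{1/q}$, Chebyshev's inequality shows for large $T$ that, with probability at least $1/5$,

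$$X\ge\Delta/8,\qquad Tp/2\le B\le2Tp.$$

With $y$ copies of the shared symbol, $\log\operatorname{tr}S_T^q=\psi(y):=\log(T-y+y^q)$. This function is nondecreasing on the nonnegative integers. For $y\ge Tp/2$ we have $T\le(2y)^q$, and hence $\psi'(y)\ge1/((2^q+1)y)$. Thus

$$\mathbb E[\psi(B+X)-\psi(B)]\ge\frac{1}{5(2^q+1)}\log\Big(1+\frac{\Delta}{16Tp}\Big).$$

Divide by $q-1$ and use $\log(1+cy)\ge c\log(1+y)$ for $0\le c\le1$. This proves the lemma and Theorem 2. ∎

### A.5 Uniform Estimation of the Finite-Budget Loss

From here on, $T$ is large, constants may depend on $m$ and $q$, and $\tilde O$ hides powers of $\log T$. In this subsection and the next, $q\ge2$ is an integer.

**Lemma 4.** *Let $B\ge1$. Let $\mu$ have mass at most $B^q$, and suppose that $\Sigma=\int x\,d\mu$ and $S\succeq0$ satisfy $\|\Sigma\|_q,\|S\|_q\le B$. If $w$ is a product of $q$ factors from $\{S,x_1,\dots,x_j\}$ that contains every $x_i$, with $j\ge1$, then*

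$$\int(\operatorname{tr}w)^2\,d\mu^{\otimes j}\le B^{2q-j}.$$

*Proof.* Say that an operator $A\succeq0$ has *grade* $a\ge0$ if $\|A\|_{q/\min\{a,q\}}\le1$, using the operator norm when $a=0$. Say that a function $h$ has grade $a$ if $0\le h(x)\le\prod_lA_l[x]$ for operators whose grades $a_l$ sum to $a$. A grade can always be lowered. We use three facts.

(i) *If $h$ has grade $a$, then $\int h\,d\mu\le B^{\max\{1,q-a\}}$.*

We may assume that $a\le q-1$ and that all $a_l>0$. With $p_l=(q-1)/a_l\ge1$, the Jensen and Hölder inequalities give

$$\int A_l[x]^{p_l}d\mu\le\operatorname{tr}(\Sigma A_l^{p_l})\le\|\Sigma\|_q\,\|A_l^{p_l}\|_{q/(q-1)}\le B.$$

Hölder's inequality for $\mu$ then gives $\int h\,d\mu\le(B^q)^{1-a/(q-1)}B^{a/(q-1)}=B^{q-a}$.

(ii) *If $h$ has grade $a$, then $B^{-1}\int h(x)\,x\,d\mu$ has grade $a+1$.*

Again assume $a\le q-1$. By (i), the trace of this operator against any operator of grade $q-1-a$ is at most one. The claim follows from duality of Schatten norms.

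(iii) *If $A$ has grade $a$ and $\bar S=S/B$, then $\bar S^eA\bar S^e$ has grade $a+2e$.*

This is Hölder's inequality for Schatten norms.

Let $d\le q-j$ be the number of factors $S$ in $w$. Join cyclically consecutive sample factors by an edge, labelled by the number $e$ of factors $S$ between them. This gives a connected multigraph on $[j]$, and

$$(\operatorname{tr}w)^2=B^{2d}\prod_{\text{edges }(i,i')}\langle\phi(x_i),\bar S^e\phi(x_{i'})\rangle^2.$$

Choose a rooted spanning tree. Bound each remaining edge by $\bar S^{2e}[x_i]$, a function of grade $2e$ at one endpoint.

Now integrate out the leaves one at a time. By (ii) and (iii), a leaf carrying a function of grade $a$ contributes a factor $B$ and passes a function of grade $a+1+2e$ to its parent. The root ends with grade $j-1+2d$. By (i), the integral is at most

$$B^{2d+j-1+\max\{1,\,q-j+1-2d\}}=B^{\max\{2d+j,\,q\}}\le B^{2q-j}.\qquad∎$$

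Put $\Lambda=T^{1/q}$ and $\lambda_i=\max\{\|\rho_i\|_q,\Lambda/T\}\le1$.

**Lemma 5.** *There is a random variable $W\ge0$ with $\mathbb EW^2=\tilde O(1)$ such that the following hold.*

*(a) For $N,N'\in\mathcal N$, we have $g(N)\ge\max\{\Lambda,\,c\,\lambda\cdot N\}$ and $g(N')\le g(N)+C\lambda\cdot(N'-N)_+$.*

*(b) For all $N\in\mathcal N$ and $n\in\{q,\dots,2T\}^m$,*

$$|\hat g_n(N)-g(N)|\le W\sqrt{g(N)R_n(N)}.$$

*(c) $\displaystyle\mathbb E\max_{N\in\mathcal N\cap\mathbb Z^m}\big|\log\|S(N)\|_q-\log g(N)\big|=\tilde O(\Lambda^{-1/2})$.*

*Proof.* **Step 1: Poisson moments.** Let $\mu_i=(\Lambda/\lambda_i)P_i$ and $\mu=\sum_i\mu_i$. Then $\mu$ has mass at most $mT$, and $\|\int x\,d\mu\|_q\le m\Lambda$. For $t\in[0,1]^m$, let $S$ be the Poisson sum with intensity $\sum_it_i\mu_i$, and put $Y=\|S\|_q$. All moments of $Y$ are finite.

Expanding $(S+x)^{q-1}[x]$ gives $2^{q-1}$ products $\prod_lS^{e_l}[x]$ with $\sum_le_l\le q-1$. By Jensen's inequality, each is at most $1+S^{q-1}[x]$. Apply the Mecke formula to $Y^{2q}=Y^q\sum_xS^{q-1}[x]$, where the sum runs over the Poisson points. This gives

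$$\mathbb EY^{2q}\le2^{q-1}\mathbb E\big[(Y+1)^q(mT+m\Lambda Y^{q-1})\big]\le C\Lambda\,\mathbb E(Y+\Lambda)^{2q-1}.$$

Hence $\mathbb EY^{2q}\le C\Lambda^{2q}$. Jensen's inequality and Lemma 4, with $B=\max\{m\Lambda,Y\}$, now give

$$\int\big(\mathbb ED_{x_1,\dots,x_j}(S)\big)^2d\mu^{\otimes j}\le C\Lambda^{2q-j}.\tag{8}$$

This also holds for $j=0$, where $D(S)=Y^q$.

**Step 2: Coefficients and variances.** By (5), the expectation in (8) is a polynomial in $t$ of degree at most $q$. Its coefficients are fixed linear combinations of its values on a grid, so they also satisfy (8). Up to factorials, these coefficients are the partial integrals of the $f_r$ against products of the $\mu_i$.

Put $a_{\mathbf r}=\Lambda^{q-|\mathbf r|}\lambda^{\mathbf r}$ and rescale from $\mu_i$ to $P_i$. For $\mathbf j\le\mathbf r$, the conditional mean of $f_{|\mathbf r|}$ given $j_i$ of its $r_i$ arguments from each model $i$ has second moment at most $Ca_{\mathbf r}^2\lambda^{-\mathbf j}$. Two independent random selections in $U_{\mathbf r}(n)$ overlap in $\mathbf j$ samples with probability at most $Cn^{-\mathbf j}$. Therefore, for $n\ge\mathbf r$,

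$$|\theta_{\mathbf r}|\le Ca_{\mathbf r},\qquad\operatorname{Var}U_{\mathbf r}(n)\le C\sigma_{\mathbf r}(n)^2,\qquad\sigma_{\mathbf r}(n):=a_{\mathbf r}\sum_{0\ne\mathbf j\le\mathbf r}\lambda^{-\mathbf j/2}n^{-\mathbf j/2}.\tag{9}$$

**Step 3: Uniformity in $n$.** For $n\ge n^0\ge\mathbf r$, the statistic $U_{\mathbf r}(n)$ is obtained from $U_{\mathbf r}(n^0)$ by averaging over permutations of the first $n_i$ entries of each tape $i$. For each tape, these averages are conditional expectations onto decreasing $\sigma$-fields. Applying Doob's $L^2$ inequality once per tape gives

$$\mathbb E\sup_{n\ge n^0}|U_{\mathbf r}(n)-\theta_{\mathbf r}|^2\le4^m\operatorname{Var}U_{\mathbf r}(n^0).$$

Split the range $r_i\le n_i\le2T$ into dyadic boxes. At most $q$ coordinates matter, so $O(\log^qT)$ boxes suffice. On each box $\sigma_{\mathbf r}$ varies by a constant factor. Hence

$$W_0:=1+\max_{\mathbf r,n}|U_{\mathbf r}(n)-\theta_{\mathbf r}|/\sigma_{\mathbf r}(n)$$

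satisfies $\mathbb EW_0^2=O(\log^qT)$. We take $W$ to be a large constant multiple of $W_0$.

**Step 4: Conclusions.** Suppose $T\le|N|\le2T$, and put $Z=\lambda\cdot N\ge\Lambda$. Kernel matrices have unit diagonal, so $G(N)\ge|N|\ge\Lambda^q$. Jensen's inequality gives $g(N)\ge N_i\|\rho_i\|_q$ for each $i$. Hence $Z\le(m+2)g(N)$.

By (9), $G\le CZ^q$ and $\partial_iG\le C\lambda_iZ^{q-1}$. So $g\asymp Z$ and $\partial_ig\le C\lambda_i$. Adding samples increases the Schatten norm, so $g$ is coordinatewise nondecreasing. Integrating from $N$ to the coordinatewise maximum of $N$ and $N'$ proves (a).

For (b), write $R=R_n(N)$. The definition of $W_0$ gives

$$|\hat G_n(N)-G(N)|\le CW_0\,Z^q\sum_{j=1}^q(R/Z)^{j/2}.$$

If $R\le Z$, use $|\hat g_n-g|\le|\hat G_n-G|/g^{q-1}$. If $R>Z$, use $|\hat g_n-g|\le|\hat G_n-G|^{1/q}$. Both give $|\hat g_n-g|\le CW_0\sqrt{ZR}$.

For (c), identity (3) reads $\|S(N)\|_q^q=\sum_{\mathbf r\le N}\binom N{\mathbf r}U_{\mathbf r}(N)$. Replacing $U_{\mathbf r}(N)$ by $\theta_{\mathbf r}$ costs at most $CW_0Z^{q-1/2}$, as above with $R=1$. Replacing $\binom N{\mathbf r}$ by $N^{\mathbf r}/\mathbf r!$ for all $\mathbf r$ costs at most $CZ^{q-1}$, by (9). Thus

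$$\big|\|S(N)\|_q/g(N)-1\big|\le W\Lambda^{-1/2}.$$

When the right side is at most $1/2$, the logarithms differ by at most $2W\Lambda^{-1/2}$. The complementary event has probability $\tilde O(1/\Lambda)$, and the logarithms always differ by $O(\log T)$. ∎

### A.6 Proof of Theorem 3: Upper Bounds

For non-integer $q$, the trivial bound $\log T$ has exponent zero. For integer $q$, let $N^*$ minimize $g$ on $\mathcal N$, with value $g^*\ge\Lambda$, and let $N^{\rm fin}$ be the algorithm's final counts. By Lemma 5(c), it suffices to show

$$\mathbb E\log\big(g(N^{\rm fin})/g^*\big)=\tilde O(1/b).$$

For the analysis, let the algorithm run until $\tau_{\rm left}=0$ without halting at $T$ samples. Write $N^{(p)},R_p,\tau_p$ for the quantities of phase $p$, so that $\sum_p\tau_p=1$. Each phase but the last at least doubles a count. After $P$ phases, every count is at most $T+q+P$. So there are $O(\log T)$ phases, all counts stay below $2T$, and coordinatewise

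$$N^{\rm fin}\le\sum_p\tau_pN^{(p)}+O(\log T).\tag{10}$$

Let $\delta=W^2/b$. The event $\delta>1/2$ has probability $\tilde O(1/b)$ and contributes $\tilde O(1/b)$ to the expectation. Assume from now on that $\delta\le1/2$. Lemma 5(b) gives $|\hat g_n-g|\le\delta g+bR_n$. The choice of $N^{(p)}$ therefore implies $(1-\delta)g(N^{(p)})-2bR_p\le(1+\delta)g^*$, so

$$g(N^{(p)})\le(1+4\delta)g^*+4bR_p.\tag{11}$$

*Convex case, $b=\Lambda^{1/2}$.* Here $\tau_pR_p\le1$ in every phase. Call a phase *short* if $bR_p>g^*$. By (11) and Lemma 5(a), a short phase has $\tau_p\,\lambda\cdot N^{(p)}\le Cb$. Every other phase has

$$G(N^{(p)})\le G(N^*)(1+C\delta+CbR_p/g^*).$$

Form $\bar N\in\mathcal N$ from $\sum_p\tau_pN^{(p)}$ by replacing $N^{(p)}$ with $N^*$ in the short phases. By convexity,

$$G(\bar N)\le G(N^*)(1+C\delta+Cb\log T/g^*).$$

By (10), $\lambda\cdot(N^{\rm fin}-\bar N)_+\le Cb\log T$. Lemma 5(a) gives

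$$g(N^{\rm fin})/g^*\le1+C\delta+Cb\log T/\Lambda.$$

*Remaining case, $b=\Lambda^{1/3}$.* A phase that does not commit has $R_p>b$ and $\tau_pR_p\le1$. By (11), it has $\tau_p\,\lambda\cdot N^{(p)}\le C(g^*/b+b)$.

Let $\bar N$ be the plan of the committing phase, or $N^*$ if there is none. Then $g(\bar N)\le(1+4\delta)g^*+4b^2$. By (10) and Lemma 5(a),

$$g(N^{\rm fin})/g^*\le1+4\delta+4b^2/\Lambda+C(1/b+b/\Lambda)\log T.$$

In both cases the excess over one has expectation $\tilde O(1/b)$. ∎

### A.7 Proof of Theorem 3: Lower Bounds

For integer $q$, Lemma 3 with $p=T^{1/q-1}$ gives the bound $cT^{-1/(2q)}$ with the discrete kernel. Two cases remain. It suffices to treat $m=2$, since further models can be copies of model 1.

Both cases use the following observation. Suppose two hypotheses disagree about which model is worse, and the laws of the first $n$ entries of both tapes are within total variation distance $1/2$. Some model receives at least $n/2$ of the first $n$ queries. Hence, under one of the hypotheses, the worse model does so with probability at least $1/4$.

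**Integer $q\ge4$.** Take $\mu_0,\mu_1$ from Proposition 1(b). Let $s$ be the sum of their masses, and put $J=\lceil T/s\rceil$. Take $2J$ mutually orthogonal copies of their space and one further orthogonal unit vector $e$.

Let $B_1$ be the distribution that puts $\mu_0/(sJ)$ on each of the first $J$ copies and $\mu_1/(sJ)$ on each of the others. Let $B_2$ exchange the two roles. Put

$$P_i=p_i\delta_e+(1-p_i)B_i,\qquad p=\Lambda/T,\qquad\varepsilon=\Lambda^{-1/3}/10.$$

One model has $p_i=p$ and the other, the worse one, has $p_i=(1+\varepsilon)p$. The two hypotheses differ in which is which.

Let $a$ be the fraction of the budget spent on the worse model, and write $\zeta(a)=\mathcal G((1-a)\mu_0+a\mu_1)$. The functional $\mathcal G$ adds over orthogonal subspaces, and $p\le1/\Lambda$. Therefore

$$G(N)/T=(1+\varepsilon a)^q+\frac{\zeta(a)+\zeta(1-a)}{s}+O(1/\Lambda).$$

The middle term takes equal values at $0$ and $1$ and is strongly concave. By Lemma 5(c), the regret against the better model is at least

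$$c\,\mathbb E[\varepsilon a+a(1-a)]-\tilde O(\Lambda^{-1/2}).$$

Let $n=\lceil\varepsilon T\rceil$. The Hellinger bound used in Lemma 3 shows that the first $n$ entries of the tapes are within total variation distance $\sqrt{np\varepsilon^2}<1/2$. So under one hypothesis, $a\ge\varepsilon/2$ with probability at least $1/4$. On that event, $\varepsilon a+a(1-a)\ge\varepsilon/4$. The regret is therefore at least $c\Lambda^{-1/3}=cT^{-1/(3q)}$.

**Non-integer $q>1$.** Fix an integer $K\ge3$, on which constants may now depend. The function $\varphi(\ell)=\mathbb E\,\mathrm{Poi}(\ell)^q$ is entire and asymptotic to $\ell^q$ as $\ell\to\infty$, so it is not a polynomial. By analyticity, $\ell\varphi'(\ell)$ is not a polynomial on $[1,2]$.

Hence some finitely supported signed measure on $[1,2]$ annihilates $1,\ell,\dots,\ell^K$ but not $\ell\varphi'(\ell)$. Normalizing its positive and negative parts gives distributions $\sigma_+,\sigma_-$ with the same first $K$ moments and with

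$$\Delta:=\int\ell\varphi'(\ell)\,d(\sigma_+-\sigma_-)\ne0.$$

Let $\bar\ell$ be their common mean, and put $J=\lceil T/(2\bar\ell)\rceil$. Take $2J$ symbols, half with sign $s_v=+1$ and half with $s_v=-1$. Under hypothesis $\vartheta\in\{\pm1\}$, draw independent rates $\ell_v\sim\sigma_{\vartheta s_v}$. Models 1 and 2 give symbol $v$ probability proportional to $\ell_v(1+\eta s_v)$ and $\ell_v(1-\eta s_v)$, respectively. Here $0<\eta\le1/2$ is a small constant.

*The score.* Let $a$ be the fraction spent on model 2. We claim that with probability $1-O(1/T)$, simultaneously for all integer $N\in\mathcal N$,

$$\frac{\operatorname{tr}S(N)^q}{J}=\chi_\vartheta(a)+\tilde O(T^{-1/2}),\qquad\chi_\vartheta(a)=\sum_{s=\pm1}\int\varphi\big(\ell(1+\vartheta s\eta(1-2a))\big)\,d\sigma_s(\ell).$$

By Hoeffding's inequality, the frequencies of the finitely many rate values are within $\tilde O(T^{-1/2})$ of their means. Both normalizing constants are then $T+\tilde O(\sqrt T)$.

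Condition on such rates and fix $N$. Each symbol count is a sum of independent Bernoulli variables with parameters $O(1/T)$. Except with superpolynomially small probability, no count exceeds $\log^2T$, so we may truncate there. By Le Cam's inequality, each count is within total variation distance $O(1/T)$ of a Poisson variable with the same mean. This identifies the expectation of the truncated score. McDiarmid's inequality bounds its fluctuation by $\tilde O(\sqrt T)$ with probability $1-T^{-3}$. A union bound over the $T+1$ values of $N$ proves the claim.

Now $\chi_\vartheta'(a)=-2\vartheta\eta\Delta+O(\eta^2)$, uniformly in $a$. For small $\eta$, the functions $\chi_+$ and $\chi_-$ are thus monotone in opposite directions, with slopes bounded away from zero. So the regret is at least a constant times the expected fraction spent on the worse model, minus $\tilde O(T^{-1/2})$.

*Indistinguishability.* Generate the two tapes as the successive marks of two independent Poisson processes, in which symbol $v$ arrives at rates $\ell_v(1\pm\eta s_v)$. Observe both until time $\delta=cT^{-1/(K+1)}$. Each process has total rate at least $T/4$. So with probability $1-o(1)$, this reveals the first $n=\lfloor\delta T/8\rfloor$ entries of each tape.

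The total number of arrivals of $v$ is $\mathrm{Poi}(2\delta\ell_v)$. Given these totals, the rest of the observation has a law that does not depend on $\vartheta$. Expanding the Poisson probabilities in powers of $\ell$, the two laws of one total differ in total variation by at most

$$\sum_{j>K}\frac{(4\delta)^j}{j!}\Big|\int\ell^j\,d(\sigma_+-\sigma_-)\Big|=O(\delta^{K+1}).$$

Over all symbols, the distance is $O(T\delta^{K+1})\le1/4$ for small $c$.

By the observation above, under one hypothesis the expected fraction spent on the worse model is at least $n/(8T)$. Hence some realization of the rates has regret at least $c_KT^{-1/(K+1)}$. Since $K$ is arbitrary, the exponent is zero. This completes the proof of Theorem 3. ∎
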